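# Minimax Deconvolution under Arbitrary Noise using Convolutional MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent density can be learned from corrupted data by passing a generative model through the known noise and minimizing its maximum mean discrepancy from the sample (convMMD). Vashistha, Sarkar and Farahi proved $L_2$ rates for this estimator over Sobolev sieves, for two regular families of additive noise. Their rates are in general not optimal. We show that for every known noise mechanism there is a kernel with which convMMD attains the minimax risk over a Sobolev ball on a bounded domain. The constant lost depends on neither the noise nor the sample size. For ordinary-smooth noise, one explicit fixed kernel improves their rate $N^{-\beta/(2\beta+2\gamma+\nu)}$, $\nu>d$, to $N^{-\beta/(2\beta+2\gamma+d)}$. For Gaussian noise, their unmodified estimator converges at the optimal rate $(\log\log N/\log N)^{\beta}$, where their bound gives $(\log N)^{-\beta/2}$.

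## 1 Introduction

An instrument usually records a distorted version of the quantity it is built to measure. Its response can often be simulated, but it need not have the regular Fourier decay that deconvolution theory asks for. A simulation-based method should therefore come with a guarantee that holds whatever the simulator does.

Classical theory sorts additive errors by the decay of their characteristic function. Fan [3] found the optimal rates for ordinary-smooth and supersmooth errors. Later work covers multivariate and adaptive estimation [4, 5] and characteristic functions with zeros [6]. Meister [7] showed in dimension one that compact support speeds up recovery, and powers of $\log\log N/\log N$ also appear in [8]. In these works, optimality is proved under structural conditions on the noise or for particular noise laws.

The convMMD estimator was introduced for parametric models in [2] and extended to sieves by Vashistha, Sarkar and Farahi [1]. Their main result [1, Theorem 3.6] concerns compactly supported densities of Sobolev smoothness $\beta>d/2$. For noise and kernel with polynomial Fourier decay of orders $\gamma$ and $\nu>d$, it gives the rate $N^{-\beta/(2\beta+2\gamma+\nu)}$. When either decays exponentially, with dominant exponent $\gamma^*$, it gives $(\log N)^{-\beta/\gamma^*}$. They regard the excess of $\nu$ over $d$ as the cost of a fixed smooth kernel. Gerber, Jiang, Polyanskiy and Sun [9] met the same excess without noise and reduced it to logarithmic factors by letting the kernel vary with $N$.

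We make three contributions.

1. For an arbitrary noise mechanism, we determine the minimax risk up to constants and construct a kernel with which convMMD attains it at every sample size (Theorem 3.1).
2. We improve both cases of [1, Theorem 3.6] with fixed translation-invariant kernels and give matching lower bounds (Theorem 3.3 and Proposition 3.4).
3. We show that the polynomial rate of [1] cannot be improved under the hypotheses made there, which explains why we change the kernel (Proposition 3.5).

The rates in the second item are familiar from other estimators. We know of no earlier counterpart of the first item, for any estimator of the density. Its closest antecedent is the duality argument of Polyanskiy and Wu [10], which builds on [11] and treats a scalar linear functional under an arbitrary Markov kernel. Matrix dualities for ellipsoids are known for linear observations in Gaussian noise [12, 13]. We borrow from both. We also use the standard localization argument for least squares [14].

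## 2 Method

### 2.1 Problem Setup

Let $X$ have an unknown density $p$ on a compact domain $\mathcal X\subset\mathbb R^d$. Given $X=x$, the observation $\widetilde X$ is drawn from a known Markov kernel $m(\cdot\mid x)$ on a measurable space $\mathcal Y$. For an integrable $f$ on $\mathcal X$, put
$$\widetilde f=\int m(\cdot\mid x)f(x)\,dx .$$
Additive noise is the case $\widetilde f=f*m$. We observe independent draws $\widetilde x_1,\dots,\widetilde x_N$ from $\widetilde p$.

Write $\|\cdot\|_\beta$ for the norm of $H^\beta(\mathcal X)$, and let $\mathcal P$ be the set of densities on $\mathcal X$ with $\|p\|_\beta\le R$. The benchmark is the minimax risk over all estimators,
$$\mathcal R_N=\inf_{\widehat p}\ \sup_{p\in\mathcal P}\ \mathbb E\|\widehat p-p\|_2^2 .$$
The class used in [1] is the subset $\mathcal P_0$ of densities whose extension by zero has $H^\beta(\mathbb R^d)$ norm at most $R$. Members of $\mathcal P$ need not vanish on the boundary of $\mathcal X$.

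### 2.2 The Sieve Estimator

Given a positive definite kernel $k$ on $\mathcal Y$ and a sieve $\mathcal Q_J\subset\mathcal P$, the convMMD estimator $\widehat q_N$ minimizes
$$L_N(q)=\iint k\,d\widetilde q\,d\widetilde q-\frac2N\sum_{i=1}^N\int k(\widetilde x_i,y)\,d\widetilde q(y),\qquad q\in\mathcal Q_J. \tag{1}$$
This is the objective of [1] without its data–data term, which does not involve $q$. In this form it also makes sense for some unbounded kernels. The approximation error of the sieve is $\varepsilon_J=\inf_{q\in\mathcal Q_J}\|q-p\|_2$.

### 2.3 An Information Modulus

Let $u$ be the uniform density on $\mathcal X$, let $H_0=\{f\in H^\beta(\mathcal X):\int f=0\}$, and put $Af=d\widetilde f/d\widetilde u$. Call a finite family $f_1,\dots,f_n\in H_0$ *$N$-admissible* if
$$\sum_i\|f_i\|_\beta^2\le1\qquad\text{and}\qquad N\int\Big(\sum_ia_iAf_i\Big)^2d\widetilde u\le|a|^2\quad\text{for all }a\in\mathbb R^n .$$
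These are smooth perturbations about which the sample carries at most one unit of Fisher information in any direction. Define
$$\rho_N=\sup\Big\{\sum_i\|f_i\|_2^2:\ (f_i)\text{ is $N$-admissible}\Big\}.$$
Our kernels come from the dual of this maximization problem.

## 3 Theoretical Guarantees

The assumptions are listed in Appendix A and the proofs are in Appendix B. The main theorem places no condition on $m$.

**Theorem 3.1 (Minimax optimality for every noise mechanism).** *Under Assumptions A.1–A.3, there is a constant $C$, depending only on $(\mathcal X,\beta,R)$, such that the following hold.*

**(a) Minimax risk.** *For all $N\ge1$,*
$$C^{-1}\rho_N\le\mathcal R_N\le C\rho_N .$$

**(b) Oracle inequality.** *For each $N$ there is a bounded positive definite kernel of finite rank, depending only on $(m,\mathcal X,\beta,N)$, such that for every sieve and every $p\in\mathcal P$,*
$$\big(\mathbb E\|\widehat q_N-p\|_2^2\big)^{1/2}\le\varepsilon_J+C\sqrt{\mathcal R_N}.$$

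**(c) One kernel for all sample sizes.** *There are bounded positive definite kernels $k_0,k_1,\dots$, depending only on $(m,\mathcal X,\beta)$, with the following property. If $0\le T\le\infty$ and $k=\sum_{j=0}^Tk_j$, then for all $N\le16^T$, every sieve and every $p\in\mathcal P$,*
$$\mathbb E\|\widehat q_N-p\|_2^2\le C\,(1+N\varepsilon_J^2)\,\mathcal R_N .$$
*For $T=\infty$, the objective (1) is summed term by term. Almost surely the series converges uniformly on $\mathcal P$.*

**Remark 3.2.** The sieve size chosen in [1] makes $N\varepsilon_J^2$ bounded. With that accuracy on $\mathcal P$, part (c) says that no estimator improves on the worst-case risk of convMMD by more than a constant factor. Part (b) allows much smaller sieves, since $\varepsilon_J^2\lesssim\mathcal R_N$ suffices. The noise may be anisotropic, discrete, heavy-tailed or signal-dependent, and an observed noise level can be included in $\widetilde X$. Because $C$ does not depend on $m$, the noise may also change with $N$.

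### 3.1 Explicit Nonparametric Rates

For additive noise, the next theorem uses kernels that need no design. Write $\phi_f$ for the Fourier transform, $\langle t\rangle=(1+|t|^2)^{1/2}$ and $W=\phi_k|\phi_m|^2$. For $N\ge16$, set
$$\omega_N(\gamma)=\max\Big\{\frac{\log N}{\log\log N},\ (\log N)^{1/\gamma}\Big\}.$$

**Theorem 3.3 ($L_2$ convergence with a fixed kernel).** *Under Assumptions A.1–A.5, take $J\gtrsim N^{d/(2\beta)}$ and $N\ge16$. The following bounds hold with constants independent of $N$ and $p$.*

**Case A (Ordinary-smooth noise).** *If $|\phi_m(t)|\asymp\langle t\rangle^{-\gamma}$ and $\phi_k(t)\asymp\langle t\rangle^{-\nu}$ with $d/2<\nu<d$, then*
$$\mathbb E\|\widehat q_N-p\|_2^2\lesssim N^{-2\beta/(2\beta+2\gamma+d)}.$$

**Case B (Any noise and kernel).** *With no further condition,*
$$\mathbb E\|\widehat q_N-p\|_2^2\lesssim\Big(\frac{\log\log N}{\log N}\Big)^{2\beta}.$$
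*If $W(t)\gtrsim\exp(-C|t|^{\gamma^*})$ for some $C$, as in Case B of [1, Theorem 3.6], the right side can be replaced by $\omega_N(\gamma^*)^{-2\beta}$.*

Case B applies to the estimator of [1] under the hypotheses made there. It is strictly stronger than their bound whenever $\gamma^*>1$, and so for Gaussian noise or a Gaussian kernel.

Case A applies in every dimension to
$$k_\circ(y)=|y|^{-1/4}e^{-|y|^2}.$$
Its Fourier transform is a positive multiple of $|t|^{1/4-d}$ convolved with a Gaussian, so $\nu=d-1/4$. This kernel is unbounded, but it involves none of $N$, $\beta$ or $m$. Since $k_\circ\in L_2$ and $\widetilde q$ is bounded, the usual unbiased Monte Carlo estimate of (1) has finite variance.

The rates of Theorem 3.3 are optimal already on the smaller class $\mathcal P_0$. Let $\mathcal R_N^0$ be the minimax risk over that class.

**Proposition 3.4 (Matching lower bounds).** *Let the noise be additive, and let Assumptions A.1, A.2 and A.6 hold.*

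**Case A.** *Suppose $|\phi_m(t)|\lesssim\langle t\rangle^{-\gamma}$. Suppose also that outside some ball $m$ has a smooth density with all derivatives integrable, as Laplace and Gamma noise do. Then $\mathcal R_N^0\gtrsim N^{-2\beta/(2\beta+2\gamma+d)}$.*

**Case B.** *Suppose $|\phi_m(t)|\lesssim e^{-c_m|t|^\gamma}$ with $c_m,\gamma>0$, and $m$ has a finite moment of some positive order. Then $\mathcal R_N^0\gtrsim\omega_N(\gamma)^{-2\beta}$.*

In particular, $k_\circ$ is optimal for both Laplace and Gaussian noise. The last proposition shows why Case A leaves the range $\nu>d$.

**Proposition 3.5 (Sharpness of the earlier polynomial rate).** *Let Assumptions A.1, A.2, A.4 and A.6 hold, with $|\phi_m|\asymp\langle t\rangle^{-\gamma}$, $\phi_k\asymp\langle t\rangle^{-\nu}$ and $\nu>d$. Let $J_N\asymp N^{d/(2\beta)}$. There are finite nested sieves $\mathcal Q_J\subset\mathcal P_0$ that satisfy Assumption A.5 uniformly over $\mathcal P_0$ and have the following property. For $p=p_0$ and all large $N$, with probability at least $3/4$,*
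$$\|\widehat q_N-p\|_2\gtrsim N^{-\beta/(2\beta+2\gamma+\nu)}.$$

These sieves are constructed adversarially. The proposition limits what can be proved for general sieves, and says nothing about a specific family such as Gaussian mixtures.

### 3.2 Consequences for Empirical Bayes Denoising

Suppose the noise is additive with density $m$. Let $x^*(y)$ and $x^{\rm EB}(y)$ be the posterior means of $X$ under the priors $p$ and $\widehat q_N$, taken to be $0$ where the corresponding marginal density vanishes. The following form of [1, Theorem 3.7] transfers each of our upper bounds to denoising.

**Corollary 3.6 (Denoising risk).** *Under Assumptions A.1–A.3, if $\widetilde p\ge c_{\mathcal K}>0$ on a set $\mathcal K$, then*
$$\int_{\mathcal K}|x^{\rm EB}-x^*|^2\,\widetilde p\le\frac{4M^2}{c_{\mathcal K}}\,\|\widehat q_N-p\|_2^2 .$$

## 4 Conclusion

With a suitable kernel, matching simulated and observed data in MMD loses only a constant factor in $L_2$ risk, whatever the corruption mechanism. The kernel need not be tuned to the sample size, and for standard additive errors it can be written in closed form.

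**Limitations.** As in [1], we analyze an exact minimizer over a sieve with a known Sobolev bound. The kernels of Theorem 3.1 come from a convex program that we do not solve in closed form, and they are generally not translation invariant. For arbitrary noise, optimality is proved over $\mathcal P$; over $\mathcal P_0$ we have only the lower bounds of Proposition 3.4. We do not study gradient-based training or report experiments.

## Appendix A. Assumptions

**Notation.** Functions on $\mathcal X$ are extended by zero, and $\phi_f(t)=\int e^{it\cdot x}f(x)\,dx$. We set $\|f\|_{H^\beta(\mathbb R^d)}^2=(2\pi)^{-d}\int\langle t\rangle^{2\beta}|\phi_f|^2$. The norm $\|f\|_\beta$ is the infimum of $\|F\|_{H^\beta(\mathbb R^d)}$ over all $F$ that agree with $f$ on $\mathcal X$. In particular $\|f\|_2\le\|f\|_\beta$.

**Assumption A.1 (Sampling).** The observations are i.i.d. with law $\widetilde p$, and $m$ is known.

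**Assumption A.2 (Latent class).** The set $\mathcal X\subset\{|x|\le M\}$ is the closure of a bounded Lipschitz domain. Also $\beta>d/2$, $R>\|u\|_\beta$ and $p\in\mathcal P$.

**Assumption A.3 (Sieve).** The sieve $\mathcal Q_J$ is a nonempty subset of $\mathcal P$, and $\widehat q_N$ is a measurable minimizer of (1) over it.

**Assumption A.4 (Additive noise and invariant kernel).** We have $\widetilde f=f*m$ for a probability measure $m$ on $\mathbb R^d$. The kernel is $k(y-y')$, where $k\in L_1\cap L_2$ is real and even, and $\phi_k>0$.

**Assumption A.5 (Approximation).** $\varepsilon_J\le C_{\rm approx}J^{-\beta/d}$.

**Assumption A.6 (Interior point).** There is a density $p_0\in C^\infty(\mathbb R^d)$, supported in $\mathcal X$, with $\|p_0\|_{H^\beta(\mathbb R^d)}<R$.

The hypotheses of [1, Theorem 3.6] imply all six, with $\mathcal X$ a ball and $R$ large enough.

## Appendix B. Proofs

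### B.1 Preliminaries

By the Sobolev embedding, there is $\kappa=\kappa(\mathcal X,\beta)$ with $|f|\le\kappa\|f\|_\beta\,u$. When $X\sim u$, the variable $Af(\widetilde X)$ is the conditional expectation of $f(X)/u(X)$ given $\widetilde X$. Hence
$$|Af|\le\kappa\|f\|_\beta,\qquad\int(Af)^2d\widetilde u\le|\mathcal X|\,\|f\|_2^2,\qquad\widetilde p\le\kappa R\,\widetilde u\quad(p\in\mathcal P). \tag{2}$$

Clearly $\rho_N$ is nonincreasing and at most $1$. Moreover,
$$N\rho_N\ge c(\mathcal X,\beta)>0,\qquad N\rho_N\to\infty. \tag{3}$$
For the first claim, fix $e\in H_0$ with $\|e\|_\beta=1$. By (2), the single function $e/\sqrt{N\max(1,|\mathcal X|)}$ is admissible. For the second, take $L_2$-orthonormal $e_1,\dots,e_n\in H_0$. The family $e_i/\sqrt{N|\mathcal X|}$ is admissible for large $N$, so $\liminf N\rho_N\ge n/|\mathcal X|$ for every $n$.

**Lemma B.1 (Duality).** *For each $N$ there is a bounded measurable map $\psi$ from $\mathcal Y$ into a finite-dimensional subspace of $L_2(\mathcal X)$ such that, with $\Psi f=\int\psi\,d\widetilde f$,*
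$$\Psi u=0,\qquad\int\|\psi\|_2^2\,d\widetilde u\le2N\rho_N,\qquad\|f-\Psi f\|_2\le\sqrt{2\rho_N}\,\|f\|_\beta\quad(f\in H_0).$$

*Proof.* We use the following case of Ky Fan's minimax theorem [15]. Let $\mathcal S$ be compact and convex and let $\mathcal C$ be convex. If $F$ is affine in each variable and continuous on $\mathcal S$, then $\inf_{\mathcal C}\max_{\mathcal S}F=\max_{\mathcal S}\inf_{\mathcal C}F$.

Let $\mathcal S$ be the set of positive self-adjoint operators on $H_0$ with trace at most $1$. It is weak-$*$ compact in the dual of the compact operators. Let $\mathcal C$ be the cone of finite sums $K=\sum_{l=1}^rg_l\otimes g_l$ on $L_2(\widetilde u)$, with each $g_l$ bounded and measurable.

Define the positive operator $\Gamma$ on $H_0$ by $\langle\Gamma f,f\rangle_\beta=\|f\|_2^2$. It is compact by Rellich's theorem. By (2), $A:H_0\to L_2(\widetilde u)$ is bounded. Put
$$F(K,S)=N^{-1}\operatorname{tr}K+\operatorname{tr}\big[(\Gamma-A^*KA)S\big].$$
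This is weak-$*$ continuous in $S$, since $\Gamma-A^*KA$ is compact.

Fix $S$ and write $S=\sum_if_i\otimes f_i$ with $\sum_i\|f_i\|_\beta^2\le1$. If some bounded $g$ satisfies $\sum_i\langle g,Af_i\rangle^2>\|g\|^2/N$, then large multiples of $g\otimes g$ give $\inf_KF(K,S)=-\infty$.

Otherwise, take $g=\sum_{i\le n}a_iAf_i$, which is bounded by (2). Then
$$\|g\|^2=\sum_{i\le n}a_i\langle g,Af_i\rangle\le|a|\,\|g\|/\sqrt N .$$
So every finite subfamily of $(f_i)$ is admissible, and $F(0,S)=\sum_i\|f_i\|_2^2\le\rho_N$.

In both cases $\inf_KF(K,S)\le\rho_N$. Since $\rho_N>0$, the minimax theorem gives one $K$ with $F(K,S)\le2\rho_N$ for all $S$. For this $K$, write $g=(g_1,\dots,g_r)$ and $Gf=\int g\,d\widetilde f$. Taking $S=0$ and then $S$ of rank one yields
$$\int|g|^2d\widetilde u\le2N\rho_N,\qquad\|f\|_2^2\le|Gf|^2+2\rho_N\|f\|_\beta^2\quad(f\in H_0).$$

We finish with the factorization argument of [16]. The map $(Gf,\sqrt{2\rho_N}f)\mapsto f$ is a contraction from a subspace of $\mathbb R^r\oplus H_0$ into $L_2(\mathcal X)$. Extend it by continuity, and by zero on the orthogonal complement. This gives contractions $V_1,V_2$ with
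$$f=V_1Gf+\sqrt{2\rho_N}\,V_2f\qquad(f\in H_0).$$
Set $\psi=V_1(g-\int g\,d\widetilde u)$. For $f\in H_0$ the measure $\widetilde f$ has total mass zero, so $\Psi f=V_1Gf$. All three claims follow. ∎

Expanding (1) gives
$$L_N(q)-L_N(p)=\|q-p\|_*^2-2Z(q-p).$$
Here $\|f\|_*^2=\iint k\,d\widetilde f\,d\widetilde f$, and $Z(f)$ is the centered sample mean of $\int k(\cdot,y)\,d\widetilde f(y)$. The next lemma splits $Z$ into a part controlled by the MMD and a part controlled by the loss.

**Lemma B.2 (Localization).** *Let $\Lambda,b,\xi,\zeta\ge0$. Suppose that every $f\in H_0$ with $\|f\|_\beta\le2R$ satisfies*
$$\|f\|_2^2\le\Lambda\|f\|_*^2+b^2,\qquad|Z(f)|\le\xi\|f\|_*+\zeta(\|f\|_2+b). \tag{4}$$
*Then, for every $q\in\mathcal Q_J$,*
$$\|\widehat q_N-p\|_2^2\le48\big(b^2+\Lambda\xi^2+\Lambda^2\zeta^2+\Lambda\|q-p\|_*^2+\|q-p\|_2^2\big).$$

*Proof.* Put $f=\widehat q_N-p$ and $g=q-p$. Minimality gives $\|f\|_*^2\le\|g\|_*^2+2|Z(f)|+2|Z(g)|$. Apply the second inequality of (4), together with $2\xi\|f\|_*\le\frac12\|f\|_*^2+2\xi^2$ and $2\xi\|g\|_*\le\|g\|_*^2+\xi^2$. The result is
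$$\|f\|_*^2\le4\|g\|_*^2+6\xi^2+4\zeta(\|f\|_2+\|g\|_2+2b). \tag{5}$$
Insert this in the first inequality of (4). Then use $4\Lambda\zeta a\le a^2/2+8\Lambda^2\zeta^2$ for $a=\|f\|_2$, $\|g\|_2$ and $2b$, and rearrange. ∎

### B.2 Proof of Theorem 3.1

Constants in this subsection depend only on $(\mathcal X,\beta,R)$.

**Lower bound in (a).** We use the van Trees method [17]. Let $f_1,\dots,f_n$ be admissible. Mixing the family by an orthogonal $n\times n$ matrix preserves admissibility and $\sum\|f_i\|_2^2$. We may therefore assume that the $f_i$ are orthogonal in $H_0$.

Let $\tau=\min\{R-\|u\|_\beta,\,1/(2\kappa)\}$ and
$$p_v=u+\tau\sum_iv_if_i,\qquad v\in[-1,1]^n .$$
Orthogonality gives $\|\sum v_if_i\|_\beta\le1$. Hence $p_v\ge u/2$ and $p_v\in\mathcal P$.

Give $v$ the prior density $w(v)=\prod_i\cos^2(\pi v_i/2)$, whose Fisher information matrix is $\pi^2I$. One observation has density $Ap_v\ge1/2$ with respect to $\widetilde u$. By admissibility, the Fisher information matrix of the whole sample is at most $2\tau^2I$. Let
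$$s=\nabla_v\log\Big(w(v)\prod_{l=1}^NAp_v(\widetilde x_l)\Big).$$
The likelihood score has conditional mean zero given $v$, so $\mathbb E\,ss^\top\preceq(\pi^2+2\tau^2)I$. Thus $Y=\sum_is_if_i$ satisfies
$$\mathbb E\|Y\|_2^2\le(\pi^2+2\tau^2)\sum_i\|f_i\|_2^2 .$$

Let $\widehat p$ be any estimator with finite maximal risk. Since $w$ vanishes on the boundary of the cube, integration by parts in each $v_i$ gives
$$\mathbb E\langle\widehat p-p_v,Y\rangle=\tau\sum_i\|f_i\|_2^2 .$$
By Cauchy–Schwarz, the Bayes risk is at least $\tau^2(\pi^2+2\tau^2)^{-1}\sum_i\|f_i\|_2^2$. Taking the supremum over admissible families gives $\mathcal R_N\gtrsim\rho_N$.

**Upper bound in (a).** Take $\psi$ from Lemma B.1. Put $\bar\psi=N^{-1}\sum_i\psi(\widetilde x_i)$ and $z=\bar\psi-\Psi p$. By (2), $\mathbb E\|z\|_2^2\le2\kappa R\rho_N$. The estimator $u+\bar\psi$ has error $z+\Psi(p-u)-(p-u)$. Its risk is therefore at most $(2\kappa R+8R^2)\rho_N$.

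**Part (b).** With $k(y,y')=\langle\psi(y),\psi(y')\rangle$, the estimator minimizes $\|\Psi q-\bar\psi\|_2$. For every $q\in\mathcal Q_J$, the triangle inequality gives
$$\|\Psi(\widehat q_N-p)\|_2\le\|\Psi(q-p)\|_2+2\|z\|_2 .$$
Applying Lemma B.1 on both sides,
$$\|\widehat q_N-p\|_2\le\|q-p\|_2+4R\sqrt{2\rho_N}+2\|z\|_2 .$$
Take the infimum over $q$, then use Minkowski's inequality and (a).

**Part (c): the kernel.** For $j\ge0$, let $n_j$ be the largest integer $n$ with $n\rho_n\le16^j$. It exists by (3) and $\rho_1\le1$. Let $\psi_j,\Psi_j$ be given by Lemma B.1 at sample size $n_j$, and define
$$k_j(y,y')=8^{-j}\langle\psi_j(y),\psi_j(y')\rangle .$$
Form $\bar\psi_j$ and $z_j$ from the $N$ observations as above. Then
$$\|f\|_*^2=\sum_{j\le T}8^{-j}\|\Psi_jf\|_2^2,\qquad Z(f)=\sum_{j\le T}8^{-j}\langle\Psi_jf,z_j\rangle,\qquad\mathbb E\|z_j\|_2^2\le\frac{2\kappa R\,16^j}{N}.$$

For $q\in\mathcal P$ we have $\|\Psi_jq\|_2=\|\Psi_j(q-u)\|_2\le5R$. Also $\mathbb E\|\bar\psi_j\|_2\lesssim4^j$, so $\sum_j8^{-j}\|\bar\psi_j\|_2$ is almost surely finite. This proves the convergence claim for $T=\infty$ and justifies the expansions above.

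**Part (c): the resolution level.** Let $\ell\ge0$ be the least integer with $N\rho_N\le16^\ell$. Then $\ell\le T$, and (3) gives $16^\ell\lesssim N\rho_N$. For $j\ge\ell$ we have $n_j\ge N$, hence $\rho_{n_j}\le\rho_N$. With $b=4R\sqrt{\rho_N}$, it follows that
$$\|f-\Psi_jf\|_2\le b/\sqrt2\qquad(j\ge\ell,\ f\in H_0,\ \|f\|_\beta\le2R). \tag{6}$$

Taking $j=\ell$ in (6) gives the first inequality of (4) with $\Lambda=2\cdot8^\ell$. For the second, use Cauchy–Schwarz on the levels $j\le\ell$ and (6) on the others. It holds with
$$\xi^2=\sum_{j\le\ell}8^{-j}\|z_j\|_2^2,\qquad\zeta=\sum_{\ell<j\le T}8^{-j}\|z_j\|_2 .$$
The weights $8^{-j}$ make both sums geometric and dominated by the levels near $\ell$:
$$\mathbb E\xi^2\lesssim\frac1N\sum_{j\le\ell}2^j\lesssim\frac{2^\ell}N,\qquad(\mathbb E\zeta^2)^{1/2}\lesssim\frac1{\sqrt N}\sum_{j>\ell}2^{-j}\le\frac{2^{-\ell}}{\sqrt N}.$$
Consequently $\Lambda\mathbb E\xi^2+\Lambda^2\mathbb E\zeta^2\lesssim16^\ell/N\lesssim\rho_N$.

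**Part (c): the approximation term.** Let $g=q-p$ with $q\in\mathcal Q_J$. Cauchy–Schwarz and (2) give $\|\Psi_jg\|_2^2\le2\cdot16^j|\mathcal X|\,\|g\|_2^2$. Using this for $j\le\ell$ and (6) for $j>\ell$,
$$\Lambda\|g\|_*^2+\|g\|_2^2\lesssim16^\ell\|g\|_2^2+b^2\lesssim\rho_N(1+N\|g\|_2^2).$$
Apply Lemma B.2, take expectations and the infimum over $q$, and use (a). ∎

### B.3 Proof of Theorem 3.3

The second part of the next lemma uses Taylor extrapolation of the characteristic function, in the spirit of [7, 8].

**Lemma B.3 (Stability).** *For $f\in H^\beta(\mathcal X)$ and $\Omega\ge1$,*
$$\|f\|_2\le C\|\phi_f\|_{L_2(|t|\le\Omega)}+C\Omega^{-\beta}\|f\|_\beta. \tag{7}$$
*For a fixed cube $I_0=[-t_0,t_0]^d$ with $0<t_0\le1$, and all integers $n\ge n_0$,*
$$\|f\|_2\le(Cn)^n\|\phi_f\|_{L_2(I_0)}+Cn^{-\beta}\|f\|_\beta. \tag{8}$$
*The constants $C$ and $n_0$ do not depend on $f$, $\Omega$ or $n$.*

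*Proof.* Let $s=1/4$. On a Lipschitz domain, extension by zero is bounded from $H^s(\mathcal X)$ to $H^s(\mathbb R^d)$, and $\|f\|_s\le C\|f\|_2^{1-s/\beta}\|f\|_\beta^{s/\beta}$ [18, Theorems 3.33, 3.40 and B.8]. With Young's inequality, these give
$$(2\pi)^{-d/2}\|\phi_f\|_{L_2(|t|>\Omega)}\le C\|f\|_2^{1-s/\beta}\big(\Omega^{-\beta}\|f\|_\beta\big)^{s/\beta}\le\tfrac12\|f\|_2+C\Omega^{-\beta}\|f\|_\beta .$$
Plancherel's theorem now gives (7).

For (8), let $P$ be the Taylor polynomial of $\phi_f$ at $0$ of degree $n-1$. Since $f$ is supported in $\{|x|\le M\}$,
$$|\phi_f(t)-P(t)|\le|\mathcal X|^{1/2}\|f\|_2\,(eM|t|/n)^n .$$
Expand $P$ in the orthonormal tensor Legendre basis of $I_0$. There are at most $n^d$ terms, each of total degree below $n$. The coefficients of the $j$th Legendre polynomial have absolute sum at most $4^j$. Hence $|P(t)|\le(C_1\Omega)^n\|P\|_{L_2(I_0)}$ for $|t|\le\Omega$.

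Using the Taylor bound both on $I_0$ and on $\{|t|\le\Omega\}$, we obtain
$$\sup_{|t|\le\Omega}|\phi_f(t)|\le(C_1\Omega)^n\|\phi_f\|_{L_2(I_0)}+(C_2\Omega/n)^n\|f\|_2 .$$
Insert this in (7) with $\Omega=n/(2C_2)$. For large $n$, the term $Cn^{d/2}2^{-n}\|f\|_2$ is absorbed by the left side. ∎

Now let $z(t)=N^{-1}\sum_le^{it\cdot\widetilde x_l}-\phi_m(t)\phi_p(t)$, so that $\mathbb E|z(t)|^2\le1/N$. Since $k$ and $\widetilde f$ lie in $L_2$, Fourier inversion gives
$$\|f\|_*^2=(2\pi)^{-d}\int W|\phi_f|^2,\qquad Z(f)=(2\pi)^{-d}\int\phi_k\phi_m\phi_f\,\overline z .$$
The weight $W$ is bounded. By Assumption A.5, some $q\in\mathcal Q_J$ therefore has $\|q-p\|_*^2+\|q-p\|_2^2\lesssim1/N$. We use this $q$ in Lemma B.2. It suffices to treat large $N$, as the error never exceeds $2R$.

**Case A.** By (7), the first inequality of (4) holds with $\Lambda\asymp\Omega^{2\gamma+\nu}$ and $b\asymp\Omega^{-\beta}$. By Cauchy–Schwarz, the second holds with
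$$\xi^2=(2\pi)^{-d}\int_{|t|\le\Omega}\phi_k|z|^2,\qquad\zeta^2=(2\pi)^{-d}\int_{|t|>\Omega}\phi_k^2|\phi_m|^2|z|^2 .$$
Since $\nu<d$, we have $\mathbb E\xi^2\lesssim\Omega^{d-\nu}/N$. Since $2\nu>d$, we have $\mathbb E\zeta^2\lesssim\Omega^{d-2\nu-2\gamma}/N$. Lemma B.2 gives
$$\mathbb E\|\widehat q_N-p\|_2^2\lesssim\Omega^{-2\beta}+\Omega^{2\gamma+d}/N .$$
Take $\Omega=N^{1/(2\beta+2\gamma+d)}$.

**Case B.** Take $\xi=0$ and $\zeta^2=(2\pi)^{-d}\int\phi_k^2|z|^2$, so that $\mathbb E\zeta^2\lesssim1/N$. Whenever the first inequality of (4) holds with $\Lambda\lesssim N^{1/5}$, Lemma B.2 bounds the risk by a multiple of $b^2+N^{-3/5}$.

The function $W$ is continuous and $W(0)>0$, so it is bounded away from zero on some cube $I_0$. By (8), we may take $\Lambda=(Cn)^{2n}$ and $b\asymp n^{-\beta}$. The choice $n=\lfloor\log N/(10\log\log N)\rfloor$ gives $\Lambda\le N^{1/5}$ for large $N$. This proves the first bound.

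Under the lower bound on $W$, we may instead use (7) with $\Omega=c(\log N)^{1/\gamma^*}$ and $c$ small. This gives $\Lambda\lesssim N^{1/5}$ and $b\asymp(\log N)^{-\beta/\gamma^*}$. The better of the two choices proves the second bound. ∎

### B.4 Proofs of Propositions 3.4 and 3.5

**Perturbations.** Fix a closed axis-parallel cube $B$ on which $p_0>0$, with lowest corner $x_0$ and side $2c_0\le1$. For an integer $D\ge1$, choose $\eta=\partial_1^D\eta_0$ with $\eta_0\in C_c^\infty((0,1)^d)$ and $\|\eta\|_2=1$. Put $\eta_{h,x}=h^{-d/2}\eta((\cdot-x)/h)$ for $h\le1$.

Let $F$ be a linear combination of such bumps, with a common $h$ and disjoint supports in $B$. Then $\int F=0$ and $\|F\|_{H^\beta(\mathbb R^d)}\le Ch^{-\beta}\|F\|_2$. The latter follows from disjointness for integer orders, and from interpolation in general. By the Sobolev embedding, there is $\tau>0$ such that
$$\|F\|_2\le\tau h^\beta\quad\Longrightarrow\quad p_0+F\in\mathcal P_0\ \text{ and }\ p_0+F\ge p_0/2. \tag{9}$$
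Since $|\phi_\eta(t)|\lesssim|t|^D$, scaling also gives
$$\int\langle t\rangle^{-2a}|\phi_{\eta_{h,x}}(t)|^2dt\lesssim h^{2a}\qquad(0\le a\le D). \tag{10}$$

**Proposition 3.4, Case A.** Take $D\ge\beta+2\gamma$ and $n\asymp h^{-d}$ disjoint bumps in $B$. Put $f_i=\tau h^\beta n^{-1/2}\eta_{h,x_i}$ and $p_v=p_0+\sum v_if_i$ for $v\in\{0,1\}^n$. These densities lie in $\mathcal P_0$ by (9).

Using a smooth cutoff, write $m=m_1+m_2$ with both parts nonnegative. Here $m_1$ has compact support, and $m_2$ is smooth with all derivatives integrable. Then $|\phi_{m_1}|\lesssim\langle t\rangle^{-\gamma}$. From (10), and by moving $D$ derivatives onto $m_2$, we get
$$\|f_i*m_1\|_2^2\lesssim h^{2\beta+2\gamma+d},\qquad\|f_i*m_2\|_1\lesssim h^{\beta+d+D}\le h^{2\beta+2\gamma+d}.$$

The function $f_i*m_1$ is supported in the compact set $B+\operatorname{supp}m_1$. On that set $p_0*m_1$ is continuous and positive, so $p_v*m_1$ is bounded away from zero there, uniformly in $v$ and $h$. Squared Hellinger distance is subadditive under sums of nonnegative functions. If $v$ and $v'$ differ only in coordinate $i$, it follows that
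$$H^2(p_v*m,\,p_{v'}*m)\le\int\frac{(f_i*m_1)^2}{p_v*m_1}+\|f_i*m_2\|_1\lesssim h^{2\beta+2\gamma+d}.$$
Choose $h=cN^{-1/(2\beta+2\gamma+d)}$ with $c$ small. The $N$-fold products for neighboring vertices then have squared Hellinger distance at most $1$. Assouad's lemma [19, Theorem 2.12] gives $\mathcal R_N^0\gtrsim\sum_i\|f_i\|_2^2\asymp h^{2\beta}$. ∎

**Proposition 3.4, Case B.** Let $h=c_0/n$, let $e_1$ be the first coordinate vector, and set
$$F=\sum_{j=0}^n(-1)^j2^{-n}\binom nj\eta_{h,\,x_0+jhe_1},\qquad f=\tau h^\beta F/\|F\|_2 .$$
Then $p_0+f\in\mathcal P_0$ and $\|F\|_2^2\ge1/(n+1)$. Also $|\phi_F(t)|=|\sin(ht_1/2)|^n|\phi_{\eta_{h,x_0}}(t)|$. Hence
$$\|f*m\|_2\lesssim\sqrt n\,s_n,\qquad s_n=\sup_{r\ge0}\ \min\{1,r/(2n)\}^ne^{-c_mr^\gamma}.$$

For $\gamma>1$, maximizing $r^ne^{-c_mr^\gamma}$ gives $s_n\le(Cn^{1/\gamma-1})^n$. For $\gamma\le1$, splitting at $r=n$ gives $s_n\le\max\{2^{-n},e^{-c_mn^\gamma}\}$. In either case, for any $\lambda>0$ there is $C_\lambda$ such that $n=\lceil C_\lambda\omega_N(\gamma)\rceil$ gives $\|f*m\|_2\le N^{-\lambda}$ for large $N$.

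Suppose $m$ has a moment of order $a>0$. For $r\ge2M$, use Cauchy–Schwarz inside the ball of radius $r$ and Markov's inequality outside it:
$$\|f*m\|_1\lesssim r^{d/2}N^{-\lambda}+r^{-a}.$$
With $r=N^{2/a}$ and $\lambda=2+d/a$, this is $O(N^{-2})$. The laws of the sample under $p_0$ and $p_0+f$ are thus at total variation distance $O(1/N)$. Le Cam's two-point bound [19, Theorem 2.2] gives $\mathcal R_N^0\gtrsim\|f\|_2^2\asymp\omega_N(\gamma)^{-2\beta}$. ∎

**Proposition 3.5.** Take $D\ge\gamma+\nu/2$ and set
$$\delta_J=J^{-\beta/d},\qquad h_J=c_0\delta_J^{2/(2\beta+2\gamma+\nu)},\qquad q_J^*=p_0+\tau h_J^\beta\,\eta_{h_J,x_0}.$$
By (9) and (10), $q_J^*\in\mathcal P_0$ and $\|q_J^*-p_0\|_*\lesssim\delta_J$.

Since $\nu>d$, the variable $\xi^2=(2\pi)^{-d}\int\phi_k|z|^2$ has mean $O(1/N)$, and $|Z(f)|\le\xi\|f\|_*$. Also $\delta_{J_N}\asymp N^{-1/2}$. Apply (5) with $\zeta=0$ and Markov's inequality. This gives a constant $C_*$, independent of the sieve, such that with probability at least $3/4$,
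$$\|\widehat q_N-p_0\|_*<C_*\delta_{J_N}\qquad\text{whenever }q_{J_N}^*\in\mathcal Q_{J_N}. \tag{11}$$

Fix $p_1\in\mathcal P_0\setminus\{p_0\}$ and put $\alpha_J=2C_*\delta_J/\|p_1-p_0\|_*$. If $\alpha_J>1$, let $\mathcal N_J$ be empty. Otherwise, start from a finite $\delta_J$-net of $\mathcal P_0$ in $L_2$. Replace each member $q$ with $\|q-p_0\|_*<C_*\delta_J$ by $(1-\alpha_J)q+\alpha_Jp_1$, and call the result $\mathcal N_J$. It is an $O(\delta_J)$-net of $\mathcal P_0$. By the triangle inequality, all its members satisfy $\|q-p_0\|_*\ge C_*\delta_J$.

The sieves $\mathcal Q_J=\bigcup_{i\le J}(\mathcal N_i\cup\{q_i^*\})$ are finite and nested, and they satisfy Assumption A.5. On the event (11), the minimizer lies in no $\mathcal N_i$ with $i\le J_N$. It therefore equals $q_i^*$ for some $i\le J_N$, and
$$\|\widehat q_N-p_0\|_2=\tau h_i^\beta\ge\tau h_{J_N}^\beta\asymp N^{-\beta/(2\beta+2\gamma+\nu)}.\qquad∎$$

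### B.5 Proof of Corollary 3.6

By the definition of the two posterior means,
$$\widetilde p(y)\,\big(x^{\rm EB}(y)-x^*(y)\big)=\int\big(x^{\rm EB}(y)-x\big)\,m(y-x)\,(p-\widehat q_N)(x)\,dx .$$
The right side has norm at most $2M\,(|p-\widehat q_N|*m)(y)$. Square this bound, divide by $\widetilde p(y)\ge c_{\mathcal K}$ and integrate over $\mathcal K$. Young's convolution inequality finishes the proof. ∎
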